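# THE ORDER OF THE FIXED SAMPLE SIZE NEEDED FOR CONVERGENCE OF MODEL-BASED ANNEALING RANDOM SEARCH WITH NORMAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based Annealing Random Search (MARS) is known to converge when its per-iteration sample size grows fast enough. We ask how large a fixed sample size $N$ must be for the iterates to converge at all. We consider the independent normal family on a cube, objectives with values in $[0,1]$, a limiting temperature $T$, and a limiting exploration rate $\lambda$. If $N\lambda\ge C_1e^{1/T}$, then MARS converges with probability one on every such objective. Conversely, for each $\lambda<1$ and each large $N$, we construct a polynomial objective on which MARS oscillates forever with positive probability whenever $e^{1/T}\ge C_2N$, where $C_2$ depends on $\lambda$ but not on $N$. For small positive $\lambda$, this happens with probability one and for every $N\ge2$. Thus, for fixed $\lambda\in(0,1)$, the worst-case threshold has exact order $e^{1/T}$.

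## 1 INTRODUCTION

Model-based random search methods optimize a function by sampling from a parameterized distribution and refitting it to the weighted samples. The MARS algorithm of Hu and Hu (2010, 2011) chooses the weights so that this distribution follows the Boltzmann distributions of annealing adaptive search (Romeijn and Smith 1994). Hu and Hu view MARS as a stochastic gradient method for a Kullback-Leibler divergence, perturbed by an importance sampling error. They prove convergence under the condition

$$\frac{e^{2H^*/T_k}}{N_k\lambda_k}\to0, \tag{1}$$

where $H^*$ is the optimal value and $T_k$, $N_k$, and $\lambda_k$ are the temperature, sample size, and exploration rate at iteration $k$. For a nonnegative objective, (1) forces $N_k\to\infty$.

Later work obtains a constant sample size by changing the algorithm, either by averaging over past samples (Hu, Zhou, and Fan 2014) or by adding a second time scale (Zhang and Hu 2017). The related method of Dragomir, Portier, and Priser (2026) also reweights all past samples. For the original recursion, one can combine bias bounds for self-normalized importance sampling (Agapiou et al. 2017; see also Chatterjee and Diaconis 2018) with the theory of biased stochastic gradient search (Tadić and Doucet 2017). This places the limit points near the Boltzmann target, but does not say whether there is a limit. To our knowledge, neither a convergence theorem nor a nonconvergent example has been published for MARS with fixed $N$.

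In this paper we give both, for the independent normal family on a cube and objectives with values in $[0,1]$. Convergence holds as soon as $e^{1/T}/(N\lambda)$ is below a constant. Compared with (1), the exponent is halved and the ratio need not vanish, at the price of a bias in the limit of the order of that ratio. For each fixed $\lambda\in(0,1)$, this is best possible up to a constant factor. Below the threshold the gradient picture can fail completely: on a suitable objective, depending on $N$, the mean drift rotates around a repelling equilibrium.

Several ideas in the construction are borrowed. Comparisons of independent random variables can realize cyclic preferences (Moon and Moser 1967), and rank-based search flows are not in general gradient flows (Ollivier et al. 2017). We generate a prescribed rotation by fast oscillations, as in control theory (Sussmann and Liu 1991), and remove auxiliary randomness by the device of Young (1969). Our escape and trapping arguments adapt those of Pemantle (1990) and Benaïm (1999).

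The paper is organized as follows. Section 2 describes the algorithm. Section 3 proves convergence above the threshold. Section 4 states the nonconvergence results and develops the tools for them, and Section 5 proves them. Section 6 concludes.

## 2 MARS WITH A FIXED SAMPLE SIZE

Let $\mathbb X=[0,1]^n$ and let $H:\mathbb X\to[0,1]$ be measurable. For an objective whose range has length $\Delta$, replace $1/T$ by $\Delta/T$ throughout. The *independent normal family* on $\mathbb X$ is

$$f_\theta(x)=\exp(\theta^\top\Gamma(x)-K(\theta)),\qquad \Gamma(x)=(x_1,x_1^2,\dots,x_n,x_n^2)^\top,\quad\theta\in\mathbb R^{2n}.$$

Its factors are truncated normal densities when the quadratic coefficients are negative. This is the form of the family covered by the convergence theorem of Hu and Hu (2010); their experiments use untruncated update formulas.

The map $\theta\mapsto m=E_\theta\Gamma$ is a diffeomorphism onto the interior $\mathcal M$ of the convex hull of $\Gamma(\mathbb X)$, with Jacobian $\Sigma=\mathrm{Cov}_\theta(\Gamma)$ (Brown 1986). We index densities by $m$ and fix a starting point $m_0\in\mathcal M$.

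At iteration $k$, MARS draws $X_1,\dots,X_N$ independently from $\hat f=(1-\lambda_k)f_{m_k}+\lambda_kf_{m_0}$ and sets

$$m_{k+1}=(1-\alpha_k)m_k+\alpha_k\sum_{j=1}^Ns_j\Gamma(X_j),\qquad s_j=\frac{e^{H(X_j)/T_k}/\hat f(X_j)}{\sum_ie^{H(X_i)/T_k}/\hat f(X_i)}. \tag{2}$$

The recursion is unchanged by invertible affine transformations of $\Gamma$. The deterministic input sequences satisfy the following conditions throughout.

**Assumptions:**

**S1.** $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$.

**S2.** $T_k>0$ and $T_k\to T\ge0$. We put $e^{1/0}=\infty$.

**S3.** $\lambda_k\in[0,1]$ and $\lambda_k\to\lambda\in[0,1)$.

Let $\Phi(m)=E\sum_js_j\Gamma(X_j)$, computed at $m$ with given values of the temperature and exploration rate. Write $\Phi_k$ for this map at $(T_k,\lambda_k)$, and $h_k(m)=\Phi_k(m)-m$. Then

$$m_{k+1}=m_k+\alpha_k(h_k(m_k)+\xi_k),$$

where the $\xi_k$ are bounded martingale differences for the natural filtration $\{\mathcal F_k\}$. In particular, $\sum\alpha_k\xi_k$ converges w.p.1.

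**Lemma 1.** *For any norm and any compact convex set $\mathcal D$, w.p.1,*
$$\limsup\operatorname{dist}(m_k,\mathcal D)\le\limsup\operatorname{dist}(\Phi_k(m_k),\mathcal D).$$

*Proof.* Let $e_k=\sum_{j\ge k}\alpha_j\xi_j\to0$ and $m_k'=m_k+e_k$. Then $m'_{k+1}=(1-\alpha_k)m_k'+\alpha_k(\Phi_k(m_k)+e_k)$. The claim follows from convexity of the distance and $\sum\alpha_k=\infty$. □

## 3 CONVERGENCE ABOVE THE THRESHOLD

Let $g\propto e^{H/T}$ be the Boltzmann density and $m^*=E_g\Gamma$.

**Theorem 2.** *There is a constant $C_1$, depending only on $n$ and $m_0$, with the following property. If $T>0$ and $N\lambda\ge C_1e^{1/T}$, then for every measurable $H:\mathbb X\to[0,1]$, the sequence $\{m_k\}$ converges w.p.1 to a deterministic point $\bar m$, and*
$$|\bar m-m^*|\le C_1e^{1/T}/(N\lambda).$$

The difficulty is that $m^*$ may be exponentially close to the boundary of $\mathcal M$, where $f_m$ is very sensitive to $m$. We show that, in a norm adapted to $g$, this sensitivity is $O(1/\inf g)$. The importance weights carry a factor $\inf g$, and the two factors cancel. In this section, constants denoted by $C$ or implied by $\asymp$ depend only on $n$ and $m_0$.

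**Lemma 3.** *Let $q$ be a density with $E_q\Gamma=m\in\mathcal M$. Every affine function $Z$ of $\Gamma$ satisfies $E_q|Z|\le C(E_{f_m}Z^2)^{1/2}$.*

*Proof.* Under $f_m$, $Z$ is an orthogonal sum of a constant and centered functions of single coordinates, so we may take $n=1$. Write $f=f_m=e^P$ and assume $E_fZ^2=1$. It suffices to find a quadratic $\bar Z\ge|Z|$ on $[0,1]$ with $E_f\bar Z\le C$, since $E_q\bar Z=E_f\bar Z$.

Suppose $P$ is concave. Let $x_0$ maximize it on $[0,1]$, and put
$$1/\ell=1+|P'(x_0)|+|P''|^{1/2},\qquad t=(x-x_0)/\ell.$$
Then $f\asymp f(x_0)$ on an interval of length $\ell$ containing $x_0$, and $f\le Cf(x_0)e^{-|t|/5}$ everywhere. Hence $f(x_0)\asymp1/\ell$ and $E_ft^2\le C$. Integrating $Z^2$ over that interval shows that $Z$ has bounded coefficients as a polynomial in $t$. Take $\bar Z=C(1+t^2)$.

Suppose $P$ is convex. After a reflection, $P(x)=P(0)-ax-bx(1-x)$ with $a,b\ge0$. Put $1/\ell=1+a+b$. Then $f\asymp f(0)$ on $[0,\ell]$ and $f\asymp f(1)$ on $[1-\ell,1]$. If $b\le4a$, the previous argument applies with $x_0=0$. If $b>4a$, treating the two halves of $[0,1]$ separately gives

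$$f(x)\le Cf(0)e^{-x/(5\ell)}+Cf(1)e^{-(1-x)/(5\ell)}.$$

Thus $f(0)\asymp1/\ell$ and $p:=\ell f(1)\le C$. Also $E_f[X(1-X)]\le C\ell$ and $E_fX^2\le C(\ell^2+p)$. Integrating $Z^2$ over the two end intervals gives

$$|Z(0)|\le C,\qquad|Z'(0)|\le C/\ell,\qquad|Z(1)|\le C\min(\ell^{-2},p^{-1/2}).$$

Since $Z=Z(0)(1-x^2)+Z'(0)x(1-x)+Z(1)x^2$, we may take $\bar Z=|Z(0)|+|Z'(0)|x(1-x)+|Z(1)|x^2$. □

**Lemma 4.** *Suppose that $w=g/\hat f\le\rho$, $E_gZ=0$, $E_g|Z|\le1$, $|Z|\le L$, and $y:=N/\rho\ge\max(L,4)$. Then $b=E\sum_js_jZ(X_j)$ satisfies $|b|\le C/y$. If $\partial$ is a directional derivative in $m$ with $|\partial\ln\hat f|\le L$, then also $|\partial b|\le CL/y$.*

*Proof.* Since $E_{\hat f}w=1$, we have $\rho\ge1$ and $N\ge4$. The identity $1/u=\int_0^\infty e^{-tu}dt$ gives

$$b=N\int_0^\infty A(t)\psi(t)^{N-1}dt,\qquad A(t)=E_g[Ze^{-tw}],\quad\psi(t)=E_{\hat f}e^{-tw}.$$

With $\zeta=\partial\ln\hat f$, which has mean zero under $\hat f$,

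$$\partial A=E_g[Z\zeta\,tw\,e^{-tw}],\qquad\partial\psi=-E_{\hat f}\big[\zeta\{1-(1+tw)e^{-tw}\}\big].$$

For $t\le1/\rho$ we have
$$\psi\le1-t/2,\qquad |A|\le t\rho,\qquad |\partial A|\le Lt\rho,\qquad |\partial\psi|\le Lt^2\rho/2.$$
As $\psi^{N-2}\le e^{-Nt/4}$, this range contributes at most $C/y$ to $|b|$ and $CL(y^{-1}+y^{-2})$ to $|\partial b|$.

For $t\ge1/\rho$, use $-\psi'(t)=E_ge^{-tw}$ to obtain

$$|A|\le-L\psi'(t),\qquad|\partial A|\le-L^2\psi'(t/2),\qquad|\partial\psi|\le L(1-\psi(t)).$$

The contribution to $|b|$ is at most $L\psi(1/\rho)^N\le Le^{-y/2}$. Since $\psi(t)\le\psi(t/2)$, the contribution to $|\partial b|$ is at most

$$2L^2\psi\Big(\frac1{2\rho}\Big)^N+L^2\int_0^{1-1/(2\rho)}N(N-1)(1-v)v^{N-2}dv\le L^2(3+y)e^{-y/4}.$$

Both claims follow because $L\le y$. □

*Proof of Theorem 2:* Put $\gamma=\inf g\in(0,1]$ and $G=N\lambda e^{-1/T}$. Equivalence of norms in finite dimension gives, for every affine function $Z$ of $\Gamma$,

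$$\sup|Z|\le C\int_{\mathbb X}|Z|\le CE_g|Z|/\gamma. \tag{3}$$

Let $\|\cdot\|$ be the norm on $\mathbb R^{2n}$ with unit ball $\{E_g[u(\Gamma-m^*)]:|u|\le1\}$, where $u$ ranges over measurable functions. The dual norm of a vector $e$ is $E_g|e^\top(\Gamma-m^*)|$. Let $\mathcal D=\{m:\|m-m^*\|\le1/4\}$.

[i] *Sensitivity.* Each $m\in\mathcal D$ equals $E_q\Gamma$ for a density $q=g(1+u-E_gu)$ with $|u|\le1/4$. Thus $q\ge g/2$ and $m\in\mathcal M$. The components of $S=\Sigma(m)^{-1/2}(\Gamma-m)$ have unit norm in $L^2(f_m)$. Lemma 3 and (3) therefore give $E_g|S|\le C$ and $\sup|S|\le C/\gamma$.

If $\|v\|\le1$, then $\Sigma(m)^{-1/2}v=E_g[(u'-E_gu')S]$ for some $|u'|\le1$, so this vector is bounded by $C$. Hence

$$|\partial_v\ln\hat f|\le|\partial_v\ln f_m|=|(\Sigma(m)^{-1/2}v)^\top S|\le C/\gamma.$$

[ii] *Contraction.* Since $g\le\gamma e^{1/T}$, we may take $\rho=\gamma e^{1/T}/(\lambda\min f_{m_0})$, and then $y\asymp G/\gamma$. Apply Lemma 4 with $L=C/\gamma$ to $Z=e^\top(\Gamma-m^*)$, for every $e$ of dual norm one. For $G$ larger than a constant, we get

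$$\|\Phi(m)-m^*\|\le C/G\quad(m\in\mathcal M),\qquad\|\partial_v\Phi(m)\|\le C\|v\|/G\quad(m\in\mathcal D).$$

Choose $C_1$ so that $C/G\le1/16$ whenever $G\ge C_1/2$. Then $\Phi$ is a contraction of $\mathcal D$. Its fixed point $\bar m$ obeys the stated Euclidean bound, after enlarging $C_1$ if necessary.

[iii] *Convergence.* The first bound also applies at $(T_k,\lambda_k)$ for large $k$, and the corresponding centers and norms converge to $m^*$ and $\|\cdot\|$. So $\Phi_k(\mathcal M)$ eventually lies within distance $1/8$ of $m^*$. By Lemma 1, $m_k\in\mathcal D$ eventually. Since $\Phi_k\to\Phi$ uniformly on $\mathcal D$, Lemma 1 applied to $\{\bar m\}$ gives
$$\limsup\|m_k-\bar m\|\le\tfrac1{16}\limsup\|m_k-\bar m\|.$$
Hence $m_k\to\bar m$. □

## 4 NONCONVERGENCE BELOW THE THRESHOLD

We say that MARS *oscillates by $\delta$* if the set of limit points of $\{m_k\}$ has diameter at least $\delta$.

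**Theorem 5.** *For every $n\ge1$, $m_0\in\mathcal M$, and $\lambda\in[0,1)$, there are $C_2,N_0,\delta>0$ with the following property. For each $N\ge N_0$ there is a polynomial $H:\mathbb X\to[0,1]$ with a unique maximizer such that, for all input sequences satisfying S1–S3 with this $\lambda$ and with $e^{1/T}\ge C_2N$, MARS oscillates by $\delta$ with positive probability.*

**Theorem 6.** *For every $n$ and $m_0$ there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, Theorem 5 holds with $N_0=2$ and with probability one.*

Both theorems include $T=0$. The objectives are continuous with unique maximizers, so they satisfy the regularity assumptions of Hu and Hu (2010).

Fix input sequences satisfying S1–S3. Let $N^*$ be the least integer such that MARS converges w.p.1 for every $N\ge N^*$ and every measurable $H:\mathbb X\to[0,1]$. Theorems 2 and 5 give the following.

**Corollary 7.** *For fixed $n$, $m_0$, and $\lambda\in(0,1)$, and all sufficiently small $T>0$,*
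$$\lfloor e^{1/T}/C_2\rfloor<N^*\le\lceil C_1e^{1/T}/\lambda\rceil.$$

The construction has three stages. We first give each sampled point a random rank, so that selecting the lowest rank produces a prescribed drift. We then turn ranks into objective values, using a range of only $T(\ln N+O(1))$. Finally we replace these random values by a polynomial. In Lemmas 8–10, $T>0$ and $\lambda\in[0,1]$ are free parameters.

Let $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $J$ be block diagonal with $l$ blocks $\Omega$. Fix a continuous $p:\mathbb X\to\mathbb R^{2l}$ and put $\kappa(x,x')=p(x)^\top Jp(x')$. Every finite sum of kernels $\phi(x)\psi(x')-\psi(x)\phi(x')$ with continuous $\phi,\psi$ has this form. For $t\ge0$ and $i=1,\dots,l$, define

$$\beta_{2i-1}(t)=\min(t,1)\sqrt{2/i}\,\sin it,\qquad\beta_{2i}(t)=\min(t,1)\sqrt{2/i}\,\cos it.$$

For $t\ge1$, $\beta$ is periodic with mean zero, and $\beta'\beta^\top$ has mean $J$.

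Fix a box $Q\subseteq\mathbb X$ of positive volume and a small $c>0$. Put $\epsilon=c^{3/4}$ and $\omega=c^{-1/2}$. Each sampled point $x$ independently receives a rank $U$. If $x\notin Q$, then $U$ is uniform on $[1,2]$. If $x\in Q$, then

$$P(U\le u\mid x)=u\big[1+\epsilon\,p(x)^\top\beta(\omega\ln(1/u))\big],\qquad0<u\le1. \tag{4}$$

Since $\epsilon\omega=c^{1/4}$, for small $c$ this is a distribution function with density in $[1/2,2]$. We list the sample as $X_{(1)},X_{(2)},\dots$ by increasing rank, and put $\Phi^\circ(m)=E\,\Gamma(X_{(1)})$.

**Lemma 8.** *Let $N\ge2$. Let $\bar q$ be the $\hat f$-probability of $Q$, let $\pi=\hat f(\cdot\mid Q)$, and let $z=E_\pi p$. On $Q$, the law of $X_{(1)}$ has the following density with respect to $\pi$:*

$$W(x)=1-(1-\bar q)^N+c\,A_N(\bar q)\,E_\pi\kappa(x,X')+c^{5/4}(p(x)-z)^\top\mathcal R(z,\bar q).$$

*Here $A_N(\bar q)$ is the probability that at least two points lie in $Q$. The functions $\mathcal R$, $\partial_z\mathcal R$, and $\bar q\,\partial_{\bar q}\mathcal R$ are bounded by a constant depending only on $l$ and $\max|p|$.*

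*Proof.* Put $a(t,y)=Nv(1-v-vy)^{N-1}$ with $v=\bar qe^{-t}$. Condition on the lowest rank being $e^{-t}$. Evaluating $\beta$ and $\beta'$ at $\omega t$, we get

$$W(x)=\int_0^\infty a(t,\epsilon z^\top\beta)\big[1+\epsilon p(x)^\top(\beta-\omega\beta')\big]dt.$$

This is affine in $p(x)$, and its $\pi$-mean is $1-(1-\bar q)^N$. Hence $W(x)=1-(1-\bar q)^N+(p(x)-z)^\top I$, where

$$I=\epsilon\int_0^\infty a(t,\epsilon z^\top\beta)(\beta-\omega\beta')\,dt.$$

Let $a_j=N(N-1)\cdots(N-j)\,v^{j+1}(1-v)^{N-1-j}$, taken as zero if $j\ge N$. Each $a_j$ is unimodal and bounded by $(j+1)!$. Moreover,

$$\bar q\,\partial_{\bar q}a_j=-\partial_ta_j=(j+1)a_j-a_{j+1},\qquad\int_0^\infty a_1\,dt=A_N(\bar q).$$

If $\chi$ has a bounded primitive, integration by parts gives $\int a_j(t)\chi(\omega t)\,dt=O(1/\omega)$, uniformly in $N$ and $\bar q$. This applies to $\chi=\beta$ and to $\chi=\beta'\beta^\top-J$.

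Expand $a(t,y)=a_0-a_1y+\text{remainder}$. Because $\beta(0)=0$, the first term contributes

$$\epsilon\int(a_0+\partial_ta_0)\beta\,dt=\epsilon\int a_1\beta\,dt=O(\epsilon/\omega)=O(c^{5/4})$$

to $I$. The second contributes

$$\epsilon^2\int a_1(\omega\beta'-\beta)\beta^\top z\,dt=cA_N(\bar q)Jz+O(\epsilon^2).$$

For $y$ between $0$ and $\epsilon z^\top\beta$, we have $0\le1-v-vy\le1-v/2$. So $\sup_y|\partial_y^2a|$ and $\sup_y|\partial_y^3a|$ have integrals in $t$ bounded by absolute constants. The remainder therefore contributes $O(\epsilon^3\omega)=O(c^{7/4})$.

The same estimates hold after applying $\partial_z$ or $\bar q\,\partial_{\bar q}$. For the latter, use the identity for $a_j$ above and $\bar q\,\partial_{\bar q}\partial_y^2a=3\partial_y^2a+(1+y)\partial_y^3a$. Finally, $(p(x)-z)^\top Jz=E_\pi\kappa(x,X')$ because $z^\top Jz=0$. □

Given a decreasing function $Y=Y(U)$ of the rank, let $\Phi^Y$ be the map $\Phi$ with the values $Y_j$ in place of $H(X_j)$.

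**Lemma 9.** *Fix $Q,p,c$, a compact set $\mathcal K\subset\mathcal M$, and $\eta>0$. There is a constant $C$ such that, for every $N\ge2$, some continuous strictly decreasing $Y:[0,2]\to[0,1]$ has the following properties whenever $e^{1/T}\ge CN$.*

*(a) For each $m\in\mathcal K$, with probability at least $1-\eta$,*
$$\sum_{j>i}e^{(Y_{(j)}-Y_{(i)})/T}\le\eta\qquad(i=1,2).$$
*If $Q=\mathbb X$, this holds for each $m\in\mathcal M$.*

*(b) $\|\Phi^Y-\Phi^\circ\|_{C^1(\mathcal K)}\le\eta$.*

*Proof.* For $a\in(0,1)$ and $M>0$, set

$$y(v)=M(2-av)_++\min\{1,(2-av)_+\}\ln N+e^{-v},\qquad Y(U)=\frac{y(NU)}{2M+1+\ln N}.$$

Take $C=e^{2M+1}$ and write $v_j=NU_{(j)}$. If $e^{1/T}\ge CN$, then $(Y_{(i)}-Y_{(j)})/T\ge y(v_i)-y(v_j)$ for $j>i$.

The distribution function $F$ of a rank has density at most $2$ and satisfies $F(u)\ge\bar qu/2$ on $[0,2]$. The $F(U_{(j)})$ are uniform order statistics. Consequently, outside an event of probability $12a/\bar q$, all of the following hold:

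- $v_2\le1/a$, by Markov's inequality and $Ev_2\le4/\bar q$;
- $v_2-v_1\ge a$ and, if $N\ge3$, $v_3-v_2\ge a$, since a uniform spacing is below $2a/N$ with probability at most $2a$;
- at most $a^{-2}$ of the $v_j$ are below $2/a$, since their expected number is at most $4/a$.

In that case both sums in (a) are at most $a^{-2}e^{-Ma^2}+e^{-M}$. As $\bar q$ is bounded below on $\mathcal K$, and equals $1$ if $Q=\mathbb X$, we obtain (a) by choosing $a$ and then $M$.

For (b), let $\Delta=\sum_js_j(\Gamma(X_j)-\Gamma(X_{(1)}))$, so that $\Phi^Y-\Phi^\circ=E\Delta$. Let $\Delta^{-j}$ be the same quantity computed without point $j$. On $\mathcal K$, the functions $\hat f$, $1/\hat f$, and $\zeta=\nabla\ln\hat f$ are bounded. Since $\zeta(X_j)$ is centered and independent of $\Delta^{-j}$,

$$\nabla E\Delta=E\nabla\Delta+\sum_jE\big[(\Delta-\Delta^{-j})\zeta(X_j)^\top\big].$$

Both $|\Delta|$ and $|\nabla\Delta|$ are $O(1-s_{(1)})$. Removing any point $j$ other than the lowest-ranked one changes $\Delta$ by $O(s_j)$. Removing the lowest-ranked one leaves a bounded quantity, which is $O(\eta)$ on the event in (a), by the case $i=2$. Thus $E\Delta$ and $\nabla E\Delta$ are $O(\eta)$, uniformly in $N$. Applying (a) with a smaller $\eta$ proves (b). □

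**Lemma 10.** *For fixed $N$ and $Y$, there are polynomials $H_i:\mathbb X\to[0,1]$ with unique maximizers whose maps $\Phi$ converge to $\Phi^Y$ in $C^1$ on compact subsets of $\mathcal M$. The convergence is uniform in $0<T\le1$ and $\lambda\in[0,1]$.*

*Proof.* Let $X$ be uniform on $\mathbb X$. Using conditional quantiles, write its value as $Y=F(X,\xi)$, where $\xi$ is an independent uniform variable and $F$ is continuous off $\partial Q\times[0,1]$.

The pair formed by $X$ and the fractional part $\{iX_1\}$ converges in law to $(X,\xi)$. Approximate $F(x,\{ix_1\})$ in measure, within $1/i$, by a polynomial with values in $(0,1)$. Subtract a sufficiently small multiple of the squared distance to one of its maximizers. The resulting $H_i$ has a unique maximizer, and $(X,H_i(X))$ converges in law to $(X,Y)$.

In terms of $N$ independent uniform points, $\Phi$ is the expectation of $\prod_j\hat f(X_j)\sum_js_j\Gamma(X_j)$. This integrand and its $m$-gradient are bounded for $m$ in a compact set. They are jointly continuous in $m,\lambda,T$, the points, and the values wherever the values are distinct. This remains true at $T=0$, where the largest value receives all the weight.

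The $Y_j$ are distinct w.p.1. Skorokhod's representation and bounded convergence therefore give the claim along every convergent sequence of parameters $(m_i,\lambda_i,T_i)$. Uniformity follows by compactness. □

A *source* of a vector field is a zero at which all eigenvalues of the Jacobian have positive real part.

**Lemma 11.** *Let $V$ be a $C^1$ field on an open set $O\subseteq\mathcal M$ with a source $m_*$. Suppose $|V|$ is bounded away from zero outside every neighborhood of $m_*$. Then there are a compact neighborhood $\mathcal B$ of $m_*$ and $\eta>0$ such that, for every compact $\mathcal K$ with $\mathcal B\subseteq\mathcal K\subset O$, some $\delta=\delta(V,\mathcal K)>0$ has the following property. If, for some $c>0$ and all large $k$,*

$$\|h_k/c-V\|_{C^0(\mathcal K)}\le\eta,\qquad\|h_k/c-V\|_{C^1(\mathcal B)}\le\eta, \tag{5}$$

*then MARS oscillates by $\delta$ almost surely on the event that $m_k\in\mathcal K$ eventually.*

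*Proof.* Use an inner product in which $\nabla V(m_*)$ has positive definite symmetric part, and let $\mathcal B$ be a small closed ball about $m_*$. For small $\eta$ and all large $k$, the field $h_k$ points strictly outward on $\partial\mathcal B$, and

$$\langle h_k(m)-h_k(m'),m-m'\rangle\ge\gamma|m-m'|^2\qquad(m,m'\in\mathcal B)$$

for some $\gamma>0$. By Brouwer's theorem, the image of $\mathcal B$ under $m\mapsto m+\alpha_kh_k(m)$ contains $\mathcal B$. By compactness, there is a deterministic orbit $z_{k+1}=z_k+\alpha_kh_k(z_k)$ that lies in $\mathcal B$ for all large $k$.

Put $R_k=|m_k-z_k|$. While $m_k\in\mathcal B$, we have $|R_{k+1}-R_k|\le C\alpha_k$ and

$$E[R_{k+1}\mid\mathcal F_k]\ge(1+\gamma\alpha_k)R_k,\qquad E[R_{k+1}^2\mid\mathcal F_k]\ge R_k^2+\gamma'\alpha_k^2$$

for some $\gamma'>0$. For the last inequality, note that the conditional variance of $\xi_k$ is bounded below. Indeed, for each corner of $\mathbb X$, all $N$ points lie near that corner with probability bounded below.

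Condition on $\mathcal F_{k_1}$ for a large $k_1$. Let $\tau$ be the first time $k\ge k_1$ with $m_k\notin\mathcal B$, and put $\bar\alpha^2=\sum_{k\ge k_1}\alpha_k^2$. The bounded submartingale $R_{k\wedge\tau}$ converges, and $\sum_{k_1\le k<\tau}\alpha_kR_k<\infty$. Hence $R_k\to0$ on $\{\tau=\infty\}$.

Let $\tau'$ be the minimum of $\tau$ and the first time $k\ge k_1$ with $R_k\ge\bar\alpha$. Unless $\tau'=k_1$, the second moment inequality gives

$$\gamma'\bar\alpha^2P(\tau'=\infty)\le E[R_{\tau'}^2;\tau'<\infty]\le(1+C)^2\bar\alpha^2P(\tau'<\infty).$$

So $P(\tau'<\infty)$ is bounded below. If $\tau'<\tau$, then $\tau=\infty$ requires the martingale part of $R$ to fall by at least $\bar\alpha$ after time $\tau'$. Its total variance is at most $C^2\bar\alpha^2$, so by Cantelli's inequality this has conditional probability at most $C^2/(1+C^2)$.

Thus $P(\tau<\infty\mid\mathcal F_{k_1})$ is bounded below, uniformly in $k_1$. By Lévy's zero-one law, $m_k\notin\mathcal B$ infinitely often w.p.1.

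On the event in the statement, there is therefore a limit point $m'\in\mathcal K\setminus\operatorname{int}\mathcal B$. Let $v>0$ be the infimum of $|V|$ on $O\setminus\operatorname{int}\mathcal B$, and take $\eta\le v/4$. Choose $\delta$ so that $V$ changes by at most $v/4$ between points of $\mathcal K$ at distance at most $2\delta$. If all limit points were within $\delta$ of $m'$, the component of $h_k(m_k)$ along $V(m')$ would eventually be at least $cv/2$. Since $\sum\alpha_k=\infty$ and $\sum\alpha_k\xi_k$ converges, $\{m_k\}$ would be unbounded, which is impossible. □

## 5 PROOFS OF THE NONCONVERGENCE THEOREMS

For an antisymmetric kernel $\kappa$, let $V_\kappa(m)=E[\Gamma(X)\kappa(X,X')]$, where $X,X'$ are independent with density $f_m$. In one dimension,

$$\kappa=B\,\Gamma(x)^\top\Omega\Gamma(x')+\phi(x)-\phi(x')\quad\text{gives}\quad V_\kappa=B\Sigma\Omega m+\mathrm{Cov}_m(\Gamma,\phi). \tag{6}$$

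In $n$ dimensions, a sum of such kernels over the coordinates gives the product of the corresponding planar fields. This follows from independence and $E\kappa(X,X')=0$.

*Proof of Theorem 5:* We build a trap for the untruncated normal family and place it in a small box that exploration samples rarely reach.

[i] *A planar field.* Consider the normal laws on $\mathbb R$ with $\Gamma(x)=(x,(x^2-1)/\sqrt2)^\top$. The standard normal law has $m=0$ and $\Sigma=I$. For a polynomial $\phi$, put $\bar\phi(m)=E_m\phi$. By (6), the field

$$V=\Sigma\Omega m+\varepsilon\Sigma\nabla\bar\phi$$

is of the form $V_\kappa$. The function $\mathcal E(m)=K(\theta(m))-K(\theta(0))$ has gradient $\Sigma^{-1}m$, so $\nabla\mathcal E^\top V=\varepsilon\,m^\top\nabla\bar\phi$. For $\varepsilon=0$, the orbits near the origin are nearly circular level curves of $\mathcal E$.

A normal law with mean $\mu$ and variance $v$ has $Ee^{tX-t^2/2}=e^{t\mu+t^2(v-1)/2}$. In the coordinates $m=(m^1,m^2)$, the Hermite polynomials therefore satisfy

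$$E_m\mathrm{He}_4=6(m^2)^2+O(|m|^3),\qquad E_m\mathrm{He}_8=420(m^2)^4+O(|m|^5).$$

Fix a small closed orbit $\mathcal O=\{\mathcal E=e\}$ of the unperturbed field on which $m^\top\nabla E_m\mathrm{He}_8$ has positive time average. Take $\phi=a\,\mathrm{He}_4-\mathrm{He}_8$, with $a>0$ so small that the average $\bar w$ of $m^\top\nabla\bar\phi$ on $\mathcal O$ is negative.

We now use the classical averaging argument (Guckenheimer and Holmes 1983). Choose a smooth $\psi$, supported near $\mathcal O$, whose derivative along $\mathcal O$ is $\bar w-m^\top\nabla\bar\phi$. For $L=\mathcal E+\varepsilon\psi$,

$$\nabla L^\top V=\varepsilon\big(\nabla\psi^\top\Sigma\Omega m+m^\top\nabla\bar\phi\big)+O(\varepsilon^2).$$

For small $\varepsilon>0$, this is negative on a fixed neighborhood of $\mathcal O$. So $V$ points strictly into the disc $\mathcal D$ bounded by the curve $\{L=e\}$.

Since $|\Sigma\Omega m|\asymp|m|$ and $\nabla\bar\phi=O(|m|)$, the origin is the only zero of $V$ on a neighborhood of $\mathcal D$ when $\varepsilon$ is small. The Jacobian there has trace $12a\varepsilon$ and determinant $1$, so it is a source. Fix $\varepsilon$. From now on, $V=V_\kappa$ denotes the product of $n$ copies of this field, and $\mathcal K=\mathcal D^n$.

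[ii] *Realizing the field.* Write $\kappa=p^\top Jp$. Multiplying $p$ by a continuous cutoff makes it bounded and changes $V_\kappa$ by as little as we wish in $C^1(\mathcal K)$.

Use the coordinates $(x_i-\frac12)/\sigma$ on $\mathbb X$, and express the statistic of [i] in them. This is an affine transformation of the original $\Gamma$. In the new coordinates, let $Q=[-\Lambda,\Lambda]^n$.

As $\sigma\to0$, the cube exhausts $\mathbb R^n$. By dominated convergence and the inverse function theorem, $f_m$ converges to the normal density with parameter $m$, together with its moments and $m$-derivatives, uniformly for $m\in\mathcal K$. The initial density is $O(\sigma^n)$ in the new coordinates. Hence $\pi$ converges to that normal law conditioned on $Q$, again with $m$-derivatives. This convergence, and the estimates below, are uniform over exploration rates in $[0,(1+\lambda)/2]$.

Lemma 8 gives, in $C^1(\mathcal K)$,

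$$\Phi^\circ(m)-m=(E_\pi\Gamma-m)+c\,E_{\pi\otimes\pi}[\Gamma(X)\kappa(X,X')]+O(c^{5/4})+o(1).$$

The $O$-term is uniform in $N$, in large $\Lambda$, and in $\sigma$ small enough given $\Lambda$, because $p$ is bounded and the moments of $\pi$ and the derivatives of these moments and of $\ln\bar q$ stay bounded. The $o(1)$ term comes from the event that at most one point lies in $Q$. It vanishes exponentially as $N\to\infty$ with $\Lambda$ and $\sigma$ fixed.

Choose the cutoff, $c$, $\Lambda$, $\sigma$, and $N_0$, in this order. Then $(\Phi^\circ-m)/c$ is as close to $V$ in $C^1(\mathcal K)$ as we wish, for all $N\ge N_0$.

Apply Lemmas 9 and 10, and let $C_2$ be twice the constant in Lemma 9. For each $N\ge N_0$ we obtain a polynomial $H$ for which (5) holds whenever $e^{1/T}\ge C_2N$. The accuracy can be any prescribed $\eta$, and $C_2$ does not depend on $N$. By Lemma 11, it remains to show that $m_k\in\mathcal K$ eventually with positive probability.

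[iii] *Reaching the trap.* The origin of the new coordinates lies in $\mathcal M$, so $\{x:\Gamma(x)^\top m_k\le0\}$ has positive volume. If all $N$ points fall in this set, then

$$|m_{k+1}|^2\le(1-\alpha_k)|m_k|^2+C\alpha_k^2.$$

This happens with positive probability at any finite number of consecutive iterations. By S1, for any neighborhood of the origin and every large $k_1$, the point $m_{k_1}$ lies in it with positive probability.

[iv] *Staying in the trap.* Let $L_i$ be $L$ evaluated on the $i$th coordinate pair. Choose $e'\in(L(0),e)$ so that the planar field strictly decreases $L$ on $\{e'\le L\le e\}$. If $\eta$ is small and $k$ is large, then whenever $m_k\in\mathcal K$ and $L_i(m_k)\ge e'$,

$$L_i(m_{k+1})\le L_i(m_k)+\alpha_k\nabla L_i(m_k)^\top\xi_k+C\alpha_k^2.$$

Start near the origin at a large time $k_1$. To leave $\mathcal K$, some $L_i$ must cross from $e'$ to $e$. The martingale $\sum_{k\ge k_1}\alpha_k\nabla L_i(m_k)^\top\xi_k$, stopped on leaving $\mathcal K$, must then vary by at least $(e-e')/2$. By Kolmogorov's inequality, this has probability $O(\sum_{k\ge k_1}\alpha_k^2)$, which is below $1/2$ for large $k_1$. Together with [iii], this completes the proof. □

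*Proof of Theorem 6:* Here we take $Q=\mathbb X$ and $c=\lambda$, and use exploration itself to confine the iterates. Transform each coordinate pair of $\Gamma$ so that $m_0=0$ and $\Sigma(0)=I$.

[i] *A field with a single zero.* Take $n=1$ first. The quartic $|\Gamma|^2$ has a nonzero component orthogonal to all quadratics in $L^2(f_{m_0})$. Let $\phi$ be this component, scaled so that $E_{m_0}[\phi|\Gamma|^2]=3$. With $\kappa$ as in (6), put

$$V(m)=-m+V_\kappa(m)=-m+\mathrm{Cov}_m(\Gamma,\phi)+B\Sigma\Omega m.$$

Then $V(0)=0$ and $\nabla V(0)=-I+E_{m_0}[\phi\Gamma\Gamma^\top]+B\Omega$. The trace is $1$, and the determinant is positive for large $B$. So the origin is a source.

Suppose that $m\to m_\infty\in\partial\mathcal M$, and let $e$ be an outer normal at $m_\infty$. Then $e^\top\Gamma\le e^\top m_\infty$ on $\mathbb X$, and therefore

$$e^\top\Sigma(m)e\to0,\qquad e^\top m\to e^\top m_\infty>0. \tag{7}$$

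It follows that $e^\top V(m)\to-e^\top m_\infty$. Hence $|V|$ is bounded away from zero near $\partial\mathcal M$.

Now let $V(m)=0$ and put $v=\Omega m$. Since $v^\top m=0$,

$$Bv^\top\Sigma v=-v^\top\mathrm{Cov}_m(\Gamma,\phi). \tag{8}$$

By Cauchy-Schwarz, $B(v^\top\Sigma v)^{1/2}\le\|\phi\|_\infty$. Using $V(m)=0$ again gives $e^\top m\le2\|\phi\|_\infty(e^\top\Sigma e)^{1/2}$ for every $e$. By (7), the zeros thus lie in a compact subset of $\mathcal M$ that does not depend on $B$. On that set, $\Sigma$ is uniformly positive definite and $\mathrm{Cov}_m(\Gamma,\phi)=O(|m|)$. So (8) forces $m=0$ when $B$ is large.

For general $n$, take the product of these fields. It satisfies the hypotheses of Lemma 11 with $O=\mathcal M$. Let $\mathcal B$ and $\eta$ be as in that lemma.

We have $\bar q=1$ and $\|\hat f-f_m\|_{L^1}\le2\lambda_k$. So for every $N\ge2$, Lemma 8 gives, at exploration rate $\lambda_k$ with $k$ large,

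$$\frac{\Phi^\circ(m)-m}{\lambda}=-\frac{\lambda_k}{\lambda}m+V_\kappa(m)+O(\lambda^{1/4}),$$

uniformly on $\mathcal M$ and in $C^1(\mathcal B)$. Choose $\lambda_0$ so that, for $\lambda\le\lambda_0$, the error is at most $\eta/2$ and $1/2\le W\le2$.

[ii] *Confinement.* For $t\in(0,1]$, let $\mathcal C(t)$ be the closure of the set of means $E_\mu\Gamma$, where $\mu$ ranges over probability laws that dominate a measure of mass $t$ with density at most $1$. This set is compact and convex.

It also lies in $\mathcal M$. Indeed, given a boundary point $m_\infty$ with outer normal $e$, the nonnegative nonzero polynomial $e^\top(m_\infty-\Gamma)$ exceeds some $a>0$ outside a set of volume $t/2$. Its $\mu$-mean is then at least $at/2$.

For any objective, deterministic or random, $\Phi(m)=E_\mu\Gamma$ with $\mu=E\sum_js_j\delta_{X_j}$. Take $k$ so large that $\lambda_k\ge\lambda/2$. The event that all $N$ points are drawn from $f_{m_0}$ contributes to $\mu$ a measure of mass at least $(\lambda/2)^N$ and density at most $N\max f_{m_0}$. Hence

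$$\Phi_k(\mathcal M)\subseteq\mathcal C(t_N) \tag{9}$$

for some $t_N>0$ independent of the objective.

For the random values $Y$ we can do better. Put $b=(\lambda/2)\min f_{m_0}\le\hat f$. The set $S=\{\hat f\le2\}$ has volume at least $1/2$, and the density $W\hat f$ of $X_{(1)}$ lies between $b/2$ and $4$ on $S$.

Suppose Lemma 9(a) holds with accuracy $b/8$. Then, with probability at least $b/8$, its event occurs and $X_{(1)}\in S$. In that case the other weights sum to at most $(2/b)(b/8)s_{(1)}$, so $s_{(1)}\ge1/2$. Thus $\mu$ dominates a measure of mass $b/16$ and density at most $2$, and

$$\Phi^Y(\mathcal M)\subseteq\mathcal C(b/32). \tag{10}$$

[iii] *Choice of the objective.* Take a compact convex neighborhood $\mathcal K_1\subset\mathcal M$ of $\mathcal C(b/32)$, and a compact neighborhood $\mathcal K\subset\mathcal M$ of $\mathcal K_1\cup\mathcal B$. Neither depends on $N$. Apply Lemma 9 on $\mathcal K$ with accuracy $\min(b/8,\lambda\eta/8)$, and let $C_2$ be twice its constant.

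Given $N$, apply Lemma 10 on a compact set containing $\mathcal K$ and a neighborhood of $\mathcal C(t_N)$. In view of [i] and (10), we obtain a polynomial $H$ such that, for large $k$, (5) holds and $\Phi_k$ maps this neighborhood into $\mathcal K_1$.

By (9) and Lemma 1, $m_k$ eventually lies in this neighborhood w.p.1. A second application of Lemma 1 shows that $m_k$ approaches $\mathcal K_1$, and so eventually lies in $\mathcal K$. Lemma 11 completes the proof. □

## 6 CONCLUSIONS

For the independent normal family on a cube and a fixed exploration rate in $(0,1)$, the constant sample size that guarantees convergence of MARS on all objectives with values in $[0,1]$ has exact order $e^{1/T}$. Above this order the mean update is a contraction near the Boltzmann target. Below it, the iterates may have no limit, whatever step sizes satisfying S1 are used.

The lower bound is a worst-case statement. The objective depends on $N$, and we do not bound its degree. The results therefore do not say that (1) is necessary for a single objective when $N_k\to\infty$. We have also not shown that the factor $1/\lambda$ in Theorem 2 is sharp, or that Theorem 6 extends to large $\lambda$.
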